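# A Short Analysis of Round-Robin Arc-Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tarjan, Ward, Zhang, Zhou, and Mao stated that their round-robin arc-balancing algorithm for maximum flow stops after $O(n^2\log(nU))$ passes, and hence in $O(n^2m\log(nU))$ time, on a network with $n$ vertices, $m$ arcs, and integer capacities at most $U$. We give a short, elementary proof in their model of exact real arithmetic. The proof follows the sum $E_k$ of the $k$ largest excesses. A pass either brings $E_k$ down to the average of $E_{k-1}$ and $E_{k+1}$ or fixes it forever. Comparison with a parabola then shows that $\lceil n^2\ln(nU)\rceil+1$ passes suffice. The bound holds for both of the original stopping rules, with a move measured by the amount of flow it sends.

## 1 Introduction

In this paper we analyze a very simple maximum flow algorithm, due to Tarjan et al. [11]. The algorithm cycles through the arcs, and on each arc it sends flow from the end with larger excess to the end with smaller excess, until the two are equal or the arc is full. Theorem 1 of [11] says that $O(n^2\log(nU))$ passes suffice.

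The obstacle to a proof is that capacities cut moves short. A pass may consist of many tiny saturating moves, and the excesses need not approach a common value. We deal with the first difficulty by counting only the total flow that leaves the $k$ vertices of largest excess. We deal with the second by comparing the state of the algorithm with its own later state. The resulting proof has two short lemmas. It uses no quadratic potential, optimal solution, flow decomposition, or outside result.

We finish this section with terminology and discuss earlier work in Section 2. Section 3 states the algorithm and the theorem, and Section 4 contains the entire proof. Section 5 supplements the theorem by showing that the bound is tight and by recovering a maximum flow. Section 6 has some remarks.

A *network* is a directed graph with $n\ge3$ vertices, none isolated, and $m$ arcs. It has a source $s$, a sink $t$, and integer capacities $0\le c(v,w)\le U$, where $U\ge1$. The reversal of every arc is also an arc. The $N=n-2$ vertices other than $s$ and $t$ are *inner*, as are the arcs joining them.

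A *pseudoflow* $f$ satisfies $f(v,w)=-f(w,v)$ and $f(v,w)\le c(v,w)$. The *excess* of $v$ is $e(v)=\sum_u f(u,v)$. A *flow* is a pseudoflow whose inner excesses are zero, and its *value* is $e(t)$. The *residual capacity* of $(v,w)$ is $r(v,w)=c(v,w)-f(v,w)$, and the arc is *saturated* if this is zero. A *cut* is a vertex set containing $s$ but not $t$. Its *capacity* is the total capacity of the arcs leaving it, and it is *saturated* if all these arcs are. As in [11], arithmetic is exact and has unit cost.

## 2 Related Work

**Balancing.** Awerbuch and Leighton [2, 3] used single-arc balancing to approximate multi-commodity flows. The algorithm studied here, its stopping rules, and the asymptotic bounds of Theorems 1 and 2 come from Tarjan et al. [11]. Their extended abstract gives no proofs of these bounds, and we know of no published proofs. Babenko et al. [4] studied a parametric balancing algorithm experimentally.

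**Quadratic Potentials.** Nedić, Olshevsky, Ozdaglar, and Tsitsiklis [9] proved that distributed averaging without capacities converges in $O((n^2/\eta)\log(1/\epsilon))$ rounds, where $\eta$ is a lower bound on the nonzero averaging weights. They charge the gaps between consecutive sorted values to the decrease in variance. Their theorem does not apply here, since a saturating move can have arbitrarily small weight. We borrow from them the idea of watching, for one round, the cut between the $k$ largest values and the rest.

Arc-balancing is also a form of coordinate descent on the sum of squared excesses. Nishihara, Jegelka, and Jordan [10] and Ene and Nguyen [5] analyzed such methods for decomposable submodular functions, which include cut functions. Ene, Nguyen, and Végh [6] obtained a bound of the same order as ours, in expectation, when coordinates are chosen at random. They combine a convergence theorem for random coordinate descent with a restricted strong convexity bound proved by augmenting paths. Our proof needs neither ingredient and holds for every order of the arcs.

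**Sums of Largest Values.** That averaging cannot increase the sum of the $k$ largest values is a classical fact about majorization [7]. Lovász and Simonovits [8] analyzed random walks by bounding the concave curve of such sums by averages of its earlier values, and then comparing it with an explicit decaying curve. We use their scheme. What we add is Lemma 1, which gives such a bound for a whole pass of capacity-limited moves, and the observation that the exceptional case of that lemma disappears when a later curve is subtracted.

## 3 The Round-Robin Algorithm

**Round-Robin Algorithm:** Saturate the arcs leaving $s$ and the arcs entering $t$, and put zero flow on the inner arcs. Then make repeated *passes* over a fixed list of the arcs, giving each arc $(v,w)$ a turn at the following step:

> **Move**: If $r(v,w)>0$, $e(v)>e(w)$, $w\ne s$, and $v\ne t$, send $\min\{r(v,w),(e(v)-e(w))/2\}$ more units of flow along $(v,w)$.

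The amount sent is the *size* of the move. Arcs leaving $s$ or entering $t$ stay saturated, so all moves are on inner arcs.

For real $a$, let $S(a)$ be the cut consisting of $s$ and the inner vertices of excess at least $a$. A *section* is a non-empty set $S(a)-S(b)$ with both cuts saturated. It is *active* if it is inclusion-minimal among the sections with $a\le0<b$. Tarjan et al. offer two rules for stopping at the end of a pass.

> **Rule A**: The pass made no move of size $1/n^2$ or more.
>
> **Rule B**: In the active section, the positive excesses total less than $1$, or the negative excesses total more than $-1$.

If there is more than one active section, our arguments apply to each.

Rule A needs a comment. The wording of [11] measures a move by the residual capacity of its arc. We measure it by its size, because under the literal wording the rule need never hold. For example, take a path $s,u,v,w,t$ with $c(s,u)=2$, $c(w,t)=1$, and capacity $4$ on all four inner arcs. The inner excesses stay in $[-1,2]$, so the inner residual capacities stay at least $1$. These excesses are dyadic rationals with sum $1$, so they are never all equal, and every pass makes a move.

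**Theorem 1.** *If the round-robin algorithm is left running, Rules A and B both hold at the end of pass $q$ for every $q>\lceil n^2\ln(nU)\rceil$. Hence with either rule the algorithm makes $O(n^2\log(nU))$ passes of $O(m)$ time each, and runs in $O(n^2m\log(nU))$ time.*

## 4 Bounding the Passes via Sums of Largest Excesses

At any instant, let $x_1\ge\dots\ge x_N$ be the inner excesses in sorted order. The *profile* is the sequence $E_k=x_1+\dots+x_k$ for $0\le k\le N$. Thus $E_k$ is the largest total excess of any $k$ inner vertices, and we call a set of $k$ inner vertices attaining it a *top set*. The end values $E_0$ and $E_N$ never change. For any sequence $Y$, write $\overline Y_k=(Y_{k-1}+Y_{k+1})/2$. Then for $0<k<N$,

$$E_k-\overline E_k=\frac{x_k-x_{k+1}}2\ \ge\ 0. \tag{1}$$

Think of a move on $(v,w)$ as sending its flow continuously. Throughout the move $e(v)\ge e(w)$, which has two consequences.

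(i) *A move with both ends in a set does not lower the minimum excess in that set or raise the maximum.* In particular, the inner excesses start in $[-U,U]$ and stay there.

(ii) *No $E_k$ ever increases, even during a move.* To see this, compare two instants of a move on $(v,w)$. A set whose total excess has grown contains $w$ but not $v$. Its later total is at most the earlier total of the set with $v$ in place of $w$.

**Lemma 1.** *Let $E$ and $E'$ be the profiles before and after a pass, and let $0<k<N$. Then at least one of the following holds:*

*(a) $E'_k\le\overline E_k$.*

*(b) The pass ends with a top set $S$ of size $k$ for which the cut $S\cup\{s\}$ is saturated, and entry $k$ of the profile never changes again.*

*Proof.* At the start of the pass, let $x_1\ge\dots\ge x_N$ be the excesses, let $S$ be a top set of size $k$, and let $T$ be the set of remaining inner vertices. Put $h=(x_k-x_{k+1})/2$. Let $F$ be the amount of flow sent from $S$ to $T$ so far in the pass. Up to and including the first instant at which $F=h$, we have

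$$\min_{v\in S}e(v)\ge x_k-F,\qquad \max_{w\in T}e(w)\le x_{k+1}+F. \tag{2}$$

Indeed, moves within $S$ or within $T$ preserve (2) by (i). Flow sent from $S$ to $T$ preserves (2) because it is added to $F$. No move from $T$ to $S$ can occur while $F<h$, because (2) then puts every excess in $S$ strictly above every excess in $T$.

Suppose that $F$ reaches $h$. At that instant $S$ is still a top set by (2), and its total excess is $E_k-h=\overline E_k$. Now (ii) gives (a).

Otherwise $S$ stays strictly above $T$ for the whole pass. Each arc from $S$ to $T$ is then saturated after its turn, since its ends have not been equalized. It remains so, since no flow comes back. Thus the pass ends with $S$ on top and $S\cup\{s\}$ saturated. In this state no move between $S$ and $T$ is possible in either direction, and by (i) all other moves preserve the state. This gives (b). ∎

**Lemma 2.** *If $q>\lceil n^2\ln(nU)\rceil$, then every entry of the profile falls by less than $1/(2n^2)$ during pass $q$.*

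*Proof.* Let $E^i$ be the profile after $i$ passes, and put $D^i=E^i-E^q$ for $0\le i\le q$. Then $D^i_0=D^i_N=0$, and $D^i_k\ge0$ by (ii). For $i<q$ and $0<k<N$, Lemma 1 gives

$$D^{i+1}_k\le\overline{D^i}_k. \tag{3}$$

In case (a) this holds because $E^q_k\ge\overline{E^q}_k$ by (1). In case (b) it holds because the left side is zero.

Now let $Q_k=k(N-k)$. Since $Q_k<n^2/4$, we have $\overline Q_k=Q_k-1\le(1-4/n^2)Q_k$. For $0<k<N$, (i) gives $D^0_k\le2Uk\le2UQ_k$. Induction on $i$ using (3) therefore yields

$$D^i_k\le 2U\,(1-4/n^2)^i\,Q_k .$$

For $i=q-1\ge n^2\ln(nU)$, the right side is less than $2U(nU)^{-4}n^2/4\le1/(2n^2)$. ∎

*Proof of Theorem 1.* Let $E$ and $E'$ be the profiles before and after pass $q$.

*Rule A.* Consider a move of size $\delta$ on $(v,w)$ in this pass. Just before the move, take the inner vertices whose excess is greater than $(e(v)+e(w))/2$. They form a top set that contains $v$ but not $w$, and they still form a top set after the move. So the move lowers an entry of the profile by $\delta$. By (ii) and Lemma 2, $\delta<1/(2n^2)$.

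*Rule B.* Let $y_1\ge\dots\ge y_N$ be the inner excesses after the pass, and suppose that $y_k-y_{k+1}\ge1/n^2$. By (1) and Lemma 2,

$$E'_k\ge\overline{E'}_k+\frac1{2n^2}>\overline E_k .$$

So case (b) of Lemma 1 holds, and $S(y_k)$ is saturated. This cut cannot split an active section, since one of the two parts would contradict minimality. Consecutive excesses in an active section thus differ by less than $1/n^2$, and any two of them differ by less than $1/n$. If none is negative, Rule B holds trivially. Otherwise each is less than $1/n$, and the positive ones total less than $1$.

*Time.* With the excesses stored, a turn takes constant time, including the test for Rule A. Rule B can be tested in $O(m+n\log n)$ time by sorting and scanning. Testing it after every $n$th pass costs $O(m)$ amortized time per pass and adds at most $n$ to the bound on passes. ∎

## 5 Tightness and Recovery of a Maximum Flow

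On a path, the profile obeys an exact averaging recurrence. This gives the lower bound stated in [11].

**Theorem 2.** *For all sufficiently large $n$ and all $U\ge2$, there are a network and an arc list on which the algorithm, with either rule, makes $\Omega(n^2\log U)$ passes and $\Omega(n^3\log U)$ moves.*

*Proof.* Take a path $s,v_1,\dots,v_N,t$, with forward arcs of capacity $U$ listed in path order and backward arcs of capacity $0$. The inner excesses start as $U,0,\dots,0,-U$ and remain non-increasing along the path. Hence $E_0=E_N=0$, and $E_k=r(v_k,v_{k+1})\ge0$ for $0<k<N$. By (1), half the excess difference across this arc is at most $E_k$, so its turn equalizes its ends. Therefore

$$E^{i+1}_k=\tfrac12\left(E^{i+1}_{k-1}+E^i_{k+1}\right),\qquad E^0_k=U\qquad(0<k<N).$$

With $\gamma=\cos(\pi/N)$, the quantity $U\gamma^{2i+k}\sin(\pi k/N)$ satisfies the same recurrence, vanishes at $k=0$ and $k=N$, and is at most $U$. By induction it is a lower bound on $E^i_k$. In particular, $E^i_{\lfloor N/2\rfloor}\ge U\gamma^{2i+N}$. Since $\ln(1/\gamma)=\Theta(1/n^2)$, this is at least $1$ for the first $\Omega(n^2\log U)$ passes.

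After any such pass, the positive inner excesses total at least $1$ and the negative ones total at most $-1$. No inner forward arc is saturated, so the set of all inner vertices is the only section, and Rule B fails. If Rule A held, adjacent inner excesses would end the pass less than $1/n^2$ apart, since only the next move disturbs an equalized pair. All inner excesses would then be within $1/n$ of their mean, which is zero. The positive ones would total less than $1$, a contradiction.

Finally, every pass makes $N-1$ moves. Each move enables a move on the next inner forward arc, and the second move of a pass enables the first move of the next pass. ∎

For completeness, we also recover the answer by standard methods, well within the time bound of Theorem 1. We use the flow decomposition theorem [1, Section 3.5]: in $O(nm)$ time, the positive arc flows of a pseudoflow can be written as a sum of flows on cycles and on paths, with each path leading from a vertex of negative excess to a vertex of positive excess.

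**Theorem 3.** *Once either rule holds, a maximum flow and a minimum cut can be found in $O(nm)$ further time.*

*Proof.* Let $C=-e(s)$, and let $P$ be the total positive inner excess. The capacity of a saturated cut $S$ equals the net flow out of it, which is $C-P+\Delta(S)$. Here $\Delta(S)$ is the sum of $|e(v)|$ over the inner vertices that have negative excess and lie in $S$, or have positive excess and lie outside $S$.

Under Rule B, one of the two cuts bounding the active section has $\Delta<1$. Under Rule A, each inner vertex took part in fewer than $2n$ moves of the last pass, so its excess stayed in an interval of length less than $2/n$. Some $z\in(0,2)$ lies in none of these $N$ intervals. The inner vertices of $S(z)$ stayed strictly above the others throughout the pass, so $S(z)$ is saturated, as in the proof of Lemma 1. It has $\Delta<2n$. Under either rule, then, the maximum flow value is less than $C-P+2n$.

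Decompose the pseudoflow and keep only the paths from $s$ to $t$. This gives a flow of value at least $C-P$. To make it integral, add a return arc from $t$ to $s$ carrying this value. While some edge has fractional flow, flow conservation lets us find a cycle of such edges by a walk of $O(n)$ steps. Push flow around the cycle, in a direction that does not decrease the return flow, until one of its edges becomes integral. This respects the integer capacities, and the rounding takes $O(nm)$ time in all.

Fewer than $2n$ augmenting paths, each found in $O(m)$ time, now complete a maximum flow. The vertices reachable from $s$ by unsaturated arcs form a minimum cut. ∎

Under Rule B no augmenting path is needed, and by integrality the cut with $\Delta<1$ is already minimum.

## 6 Remarks

The bound on passes in Theorem 1 uses little about the algorithm. The order of the arcs may change arbitrarily from pass to pass, as long as every inner arc gets a turn. The capacities need not be integers, and $U\ge1$ need only bound the capacities of the arcs leaving $s$ or entering $t$.

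The bound also holds if moves are confined to the active section, with each active section chosen inside the previous one. A section never again exchanges flow with the rest of the network, so this restriction only deletes moves and does not alter the remaining ones.

Tarjan et al. also mention computing with limited precision and suppressing small moves. These variants are not part of their Theorem 1, and we have not analyzed them.
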